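# Dimension-free linear convergence of the noncommutative multi-marginal Sinkhorn algorithm for positive kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Sinkhorn algorithm when the $N$ prescribed marginals are density operators and the kernel $K$ is an operator on a tensor product, scaled by triangular factors (tensor scaling). We assume that the quadratic form of $K$ lies between $1$ and $\kappa$ on unit product vectors. We prove linear convergence from any starting point, at a rate per sweep which depends neither on $N$, nor on the dimensions, nor on the marginals. In finite dimension, a greedy update multiplies the duality gap by at most $1-1/(N\kappa)$, and the order $N\kappa$ is optimal. A cyclic sweep multiplies it by at most $1-1/(C\kappa^5)$, with $C$ absolute. For bounded $K$, linear convergence of the cyclic algorithm extends to separable Hilbert spaces. Two other noncommutative versions behave differently: the iteration of Georgiou and Pavon can have attracting cycles of any period, and the von Neumann entropy version has no rate which is uniform in the marginals.

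**Keywords:** multi-marginal Sinkhorn algorithm, tensor scaling, quantum Schrödinger bridge, linear convergence, reverse Hölder inequality.

**MS Classification:** 49M05, 15A69, 81P45.

## 1 Introduction

The Sinkhorn algorithm rescales a positive kernel so as to fit prescribed marginals one after the other. With two marginals it contracts the Hilbert projective metric, see Franklin and Lorenz [11]. With $N\ge3$ marginals that argument breaks down. For a kernel $e^{-c}$ with $c$ bounded, Di Marino and Gerolin [8] proved convergence, and Carlier [6] showed that each sweep multiplies the duality gap by at most $1-e^{-(16N-8)\|c\|_\infty}/N$. See also Eckstein and Lakhal [9], and Kostic, Salzo and Pontil [19] for greedy versions. The strength of Carlier's estimate is that the spaces and the marginals do not appear in it. Our purpose is to find out whether such an estimate survives without commutativity.

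In the noncommutative problem, one is given an operator $K$ on $\mathcal H_1\otimes\dots\otimes\mathcal H_N$ and density operators $\rho_i$. One looks for $g=g_1\otimes\dots\otimes g_N$ such that $gKg^*$ has partial traces $\rho_i$. For uniform marginals, this is the operator scaling of Gurvits [16] when $N=2$, and the normal form of Verstraete, Dehaene and De Moor [21] in general. Franks [12] (for $N=2$) and Bürgisser, Franks, Garg, Oliveira, Walter and Wigderson [4] treated arbitrary marginals by taking the $g_i$ triangular. Their results allow singular kernels, and give a number of iterations polynomial in the input size and in the inverse of the accuracy.

Much less is known about linear rates. For uniform marginals, they were obtained for nearly balanced inputs with an expansion property by Kwok, Lau and Ramachandran [20] and by Franks, Oliveira, Ramachandran and Walter [13]. Second-order methods [5] reach high accuracy, with iteration bounds which depend on the dimension. For $N=2$, uniform marginals and a positivity improving quantum channel, Georgiou and Pavon [15] extended the Hilbert metric proof. For general marginals they proposed an iteration based on positive square roots, observed its convergence numerically, and left the proof open. Friedland [14] then proved that the corresponding scalings exist, and obtained uniqueness in special cases.

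We analyse the triangular algorithm of [12, 4] under the sole assumption that $1\le\langle x,Kx\rangle\le\kappa$ for unit *product* vectors $x$. This covers $K=e^{-c}$ with $\kappa=e^{2\|c\|}$, and all positivity improving maps between matrix algebras. For all $N$, all finite dimensions and all marginals, the duality gap is divided by $e$ within $\lceil N\kappa\rceil$ greedy updates (Theorem 3.4), and within $O(\kappa^5)$ cyclic sweeps (Theorem 3.6). Since the dimension plays no role, existence, uniqueness and linear convergence follow for bounded $K$ on separable Hilbert spaces (Corollary 3.7). As far as we know, no dimension-free linear rate was available for $N\geq 3$ arbitrary noncommuting marginals. For commuting data, the exponent $(16N-8)\|c\|_\infty$ of [6] becomes $10\|c\|_\infty$, and $2\|c\|_\infty$ for greedy updates. Kernels which vanish on a product vector are not covered, and for them some marginals cannot be reached (Remark 3.9).

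Section 4 shows that the choice of algorithm matters. We answer the convergence question of [15] in the negative: on an open set of strictly positive $3\times3$ data, that iteration is attracted by a cycle and has several fixed points. We also show that the von Neumann entropy algorithm of Feliciangeli, Gerolin and Portinale [10] can be arbitrarily slow on two qubits with a fixed cost.

The dual functional and its geodesic convexity come from [12, 4, 5]. The new point is that, along any geodesic, the problem reduces to a probability measure comparable to a product, and that such measures satisfy a reverse Hölder inequality. This inequality bounds the duality gap by $\kappa$ times the sum of the gains offered by the $N$ possible updates. To prove it, we pass from covariance bounds for all exponential tilts to an entropy inequality, an idea borrowed from Anari et al. [1] and Chen and Eldan [7]. For the cyclic order we compare the gap with the gain of a full sweep, as in Beck and Tetruashvili [3] and in [6].

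## 2 Noncommutative multi-marginal Sinkhorn algorithm

Let $N\ge2$ and let $\mathcal H_1,\dots,\mathcal H_N$ be complex Hilbert spaces, finite-dimensional except in Corollary 3.7. A *state* is a positive semidefinite operator of trace one. We write $[x]$ for the orthogonal projection onto a unit vector $x$. Given a self-adjoint operator $K$ on $\bigotimes_i\mathcal H_i$ and unit vectors $x_i\in\mathcal H_i$, set
$$k(x_1,\dots,x_N):=\langle \otimes_i x_i,\,K\otimes_i x_i\rangle .$$
Multiplying $K$ by a positive constant changes nothing, and our assumption is
$$1\le k\le\kappa. \tag{2.1}$$
The operator $K$ itself need not be positive semidefinite. We also fix $\omega\in[1,\kappa]$ such that changing a single $x_i$ multiplies $k$ by at most $\omega$. The choice $\omega=\kappa$ is always allowed. We put
$$\Lambda:=\min(\kappa,N\omega). \tag{2.2}$$

The prescribed marginals are states $\rho_i$ on $\mathcal H_i$. Replacing $\mathcal H_i$ by the support of $\rho_i$, we assume that $\rho_i$ is injective. We use an orthonormal eigenbasis of $\rho_i$ in which the eigenvalues satisfy $\rho_i(1)\ge\rho_i(2)\ge\cdots$. *Triangular* will always mean lower triangular in this basis, with positive diagonal. By the Cholesky factorization of $P_i^{-1}$, each $P_i>0$ is uniquely of the form $g_i^*g_i$ with $g_i$ triangular.

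For $P=(P_1,\dots,P_N)$, define $Z(P)$ and the operators $T_i(P)$ by
$$Z(P):=\operatorname{tr}\big(K\,(P_1\otimes\dots\otimes P_N)\big),\qquad \operatorname{tr}(T_i(P)A)=Z(P_1,\dots,P_{i-1},A,P_{i+1},\dots,P_N).$$
If the $P_j$ are states, expanding them into rank-one projections gives
$$1\le Z(P)\le\kappa,\qquad I\le T_i(P)\le\kappa I,\qquad \lambda_{\max}(T_i(P))\le\omega\,\lambda_{\min}(T_i(P)). \tag{2.3}$$
The scaled kernel and its $i$-th marginal are
$$\Gamma(P):=\frac{(\otimes_i g_i)K(\otimes_i g_i)^*}{Z(P)},\qquad \sigma_i(P)=\frac{g_iT_i(P)g_i^*}{Z(P)}.$$
The Schrödinger system is
$$\sigma_i(P)=\rho_i,\qquad i=1,\dots,N. \tag{2.4}$$
It is invariant under multiplication of each $P_i$ by a positive constant, so we normalize the $P_i$ to be states.

Let us solve one equation, dropping the index $i$. If $T=LL^*$ with $L$ triangular, the only triangular solution of $gTg^*=\rho$ is $g=\rho^{1/2}L^{-1}$. Let $E_s$ be the spectral projection of $\rho$ on $(s,\infty)$. Since $E_sL=E_sLE_s$ and $\rho=\int_0^\infty E_s\,\mathrm ds$, the operator $g^*g$ is
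$$\rho/T:=L^{-*}\rho L^{-1}=\int_0^\infty(E_sTE_s)^{-1}\,\mathrm ds. \tag{2.5}$$
Inverses and determinants of compressions are taken on the range of $E_s$, and the inverses are extended by zero. For diagonal $T$, (2.5) is the usual quotient.

The *$i$-th Sinkhorn update* is
$$P_i\ \longleftarrow\ \frac{\rho_i/T_i(P)}{\operatorname{tr}(\rho_i/T_i(P))}. \tag{2.6}$$
As recalled below, it minimizes with respect to $P_i$ the dual functional
$$F(P):=\log Z(P)+\sum_{i=1}^N b_i(P_i), \tag{2.7}$$
where, again without the index and with $P=g^*g$, $g$ triangular,
$$b(P):=-\sum_a\rho(a)\log g_{aa}^2=\int_0^\infty\log\det(E_sP^{-1}E_s)\,\mathrm ds. \tag{2.8}$$
The duality gap is $\Delta(P):=F(P)-\inf F$. A *cyclic sweep* performs the updates $1,\dots,N$ in turn. A *greedy update* uses an index which lowers $F$ the most, and a *random update* uses a uniformly distributed index.

For probability vectors, $H(p|q)=\sum p\log(p/q)$ is the relative entropy and $h(p,q)=\|\sqrt p-\sqrt q\|_2$ is the Hellinger distance. We shall use the standard facts that $h^2\le H$, $\|p-q\|_1\le2h$, $\|p-q\|_1^2\le2H$, and that $h^2$ is subadditive for product measures. The letter $C$ denotes absolute constants.

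## 3 Linear convergence

We first collect the properties of a single update. Parts (ii) and (iii) are essentially known [12, 4, 5], and the divergence in (3.3) is Keyl's rate function [18].

**Lemma 3.1.** *(i) If $0<T\le\lambda T'$, then $\rho/T'\le\lambda\,(\rho/T)$. After the update (2.6),*
$$\omega^{-1}\rho_i\le P_i\le\omega\rho_i. \tag{3.1}$$

*(ii) For $g$ triangular and $Q>0$, $b(g^*Qg)=b(g^*g)+b(Q)$. For $Y$ self-adjoint and $\lambda\ge1$,*
$$b(e^Y)\ge\lambda\, b(e^{Y/\lambda})\ge-\operatorname{tr}(\rho Y). \tag{3.2}$$

*(iii) The minimizers of $P\mapsto\log\operatorname{tr}(TP)+b(P)$ are the positive multiples of $\rho/T$. The $i$-th update lowers $F$ by $D(\rho_i\|\sigma_i(P))$ where, for $\sigma=\ell\ell^*$ with $\ell$ triangular,*
$$D(\rho\|\sigma):=-\min_{Q>0}\big\{\log\operatorname{tr}(\sigma Q)+b(Q)\big\}=\sum_a\rho(a)\log\frac{\rho(a)}{\ell_{aa}^2}. \tag{3.3}$$

*Proof.* Compression preserves the operator order and inversion reverses it, so the first claim follows from (2.5). Together with $\rho/I=\rho$ and (2.3), it gives (3.1).

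The identity in (ii) holds because diagonals of triangular matrices multiply. By the Cauchy–Binet formula, $\det(E_se^{-tY}E_s)$ is a nonnegative combination of exponentials in $t$, so its logarithm is convex. Hence $t\mapsto b(e^{tY})$ is convex. It vanishes at $0$ with derivative $-\operatorname{tr}(\rho Y)$, and (3.2) follows.

For (iii), take $g=\rho^{1/2}L^{-1}$ and write $P=g^*e^Yg$. By (ii) and Jensen's inequality,
$$\log\operatorname{tr}(TP)+b(P)\ge b(g^*g)+\log\operatorname{tr}(\rho e^Y)-\operatorname{tr}(\rho Y)\ge b(g^*g),$$
with equality throughout exactly when $Y$ is scalar. Finally, replacing $P_i$ by $g_i^*Qg_i$ changes $F$ by $\log\operatorname{tr}(\sigma_i(P)Q)+b_i(Q)$. □

The next lemma is commutative. We write $\oplus y$ for the function $(a_1,\dots,a_N)\mapsto\sum_iy_i(a_i)$.

**Lemma 3.2.** *Let $k$ be a function on a product of $N$ finite sets, with $1\le k\le\kappa$, which is multiplied by at most $\omega$ when one coordinate is changed. Let $\gamma$ be a probability proportional to $kp$, where $p=\otimes_ip_i$ is a positive product probability, and let $\gamma_i$ be its marginals. For all real functions $y_i$ and all positive probability vectors $r_i$,*
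$$\log\mathbf E_\gamma e^{\oplus y}\ge\sum_{i=1}^N\big(\mathbf E_{r_i}y_i-\Lambda H(r_i|\gamma_i)\big). \tag{3.4}$$
*In particular,*
$$\log\mathbf E_\gamma e^{\oplus y}\ge\Lambda\sum_{i=1}^N\log\mathbf E_{\gamma_i}e^{y_i/\Lambda}. \tag{3.5}$$

*Proof.* We claim that, for all functions $f_i$,
$$\sum_i\operatorname{Var}_{\gamma_i}f_i\le\Lambda\operatorname{Var}_\gamma(\oplus f). \tag{3.6}$$
Let $z=\mathbf E_pk$, and recall that a variance is the minimal mean square distance to a constant. Since $\gamma\ge p/z$ and $\gamma_i\le\kappa p_i/z$,
$$\operatorname{Var}_\gamma(\oplus f)\ge\frac1z\sum_i\operatorname{Var}_{p_i}f_i\ge\frac1\kappa\sum_i\operatorname{Var}_{\gamma_i}f_i.$$
Next fix $i$, let $k_-$ be the minimum of $k$ over the $i$-th coordinate, and set $\alpha=\mathbf E_pk_-/z$. Using $\gamma\ge k_-p/z$ and summing first over that coordinate, we get $\operatorname{Var}_\gamma(\oplus f)\ge\alpha\operatorname{Var}_{p_i}f_i$. As $\gamma_i\le\omega\alpha p_i$, this is at least $\omega^{-1}\operatorname{Var}_{\gamma_i}f_i$. Summing over $i$ completes the proof of (3.6). Since $p$ was arbitrary, (3.6) also holds for every tilt $\pi\propto e^{\oplus y}\gamma$.

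Put $G(y)=\log\mathbf E_\gamma e^{\oplus y}$ and
$$G^*(r):=\sup_y\Big\{\sum_i\mathbf E_{r_i}y_i-G(y)\Big\},\qquad J(r):=\sum_iH(r_i|\gamma_i).$$
In the supremum we may restrict to $\mathbf E_{\gamma_i}y_i=0$. On this subspace $G$ has a positive definite Hessian, and $G(y)-\sum_i\max y_i$ is bounded below. So for positive $r$ there is a unique maximizer, which depends smoothly on $r$, and the corresponding tilt $\pi$ has marginals $r_i$.

The Hessian of $G^*$ at $r$ is the quadratic form dual to $f\mapsto\operatorname{Var}_\pi(\oplus f)$. The Hessian of $J$ is dual to $f\mapsto\sum_i\operatorname{Var}_{r_i}f_i$. By (3.6) for $\pi$, the function $\Lambda J-G^*$ is therefore convex. It vanishes together with its differential at $r=(\gamma_i)_i$, so $G^*\le\Lambda J$. This is (3.4), and the choice $r_i\propto e^{y_i/\Lambda}\gamma_i$ gives (3.5). □

We now connect this lemma with operators. Let $P$ and $Q$ be tuples of positive definite states. Write $P_i=g_i^*g_i$ with $g_i$ triangular, and $Q_i=g_i^*e^{Y_i}g_i$. Choose an orthonormal eigenbasis $(u_{i,a})_a$ of $Y_i$, with eigenvalues $y_i(a)$. Write $g_i^*u_{i,a}=\sqrt{p_i(a)}\,x_{i,a}$ with $x_{i,a}$ a unit vector. Then
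$$P_i=\sum_ap_i(a)[x_{i,a}],\qquad Q_i=\sum_aq_i(a)[x_{i,a}],\qquad q_i:=p_ie^{y_i}, \tag{3.7}$$
and taking traces shows that $p_i,q_i$ are probability vectors. Evaluate $k$ on the vectors $x_{i,a}$, and set
$$p=\otimes_ip_i,\qquad q=\otimes_iq_i,\qquad \gamma=kp/Z(P),\qquad \gamma'=kq/Z(Q).$$
Lemma 3.2 applies to $\gamma$. Moreover $\gamma_i(a)=\langle u_{i,a},\sigma_i(P)u_{i,a}\rangle$, and Lemma 3.1 (ii) gives
$$F(Q)-F(P)=\log\mathbf E_\gamma e^{\oplus y}+\sum_ib_i(e^{Y_i}). \tag{3.8}$$
We call this construction the *diagonalization of $Q$ from $P$*. When $Q_i=P_i$, the basis $(u_{i,a})_a$ may be chosen freely.

**Lemma 3.3.** *If $\sigma_i(P)=\rho_i$ for every $i$ such that $Q_i\ne P_i$, then*
$$F(Q)-F(P)\ge H(\gamma|\gamma')\ge\kappa^{-1}H(p|q). \tag{3.9}$$

*Proof.* The hypothesis gives $\operatorname{tr}(\rho_iY_i)=\mathbf E_{\gamma_i}y_i$ for all $i$. By (3.8) and (3.2),
$$F(Q)-F(P)\ge\log\mathbf E_\gamma e^{\oplus y}-\mathbf E_\gamma(\oplus y)=H(\gamma|\gamma').$$
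The second inequality is the perturbation argument of Holley and Stroock [17]. With $\phi(u)=u-1-\log u\ge0$, one has $H(p|q)=\min_{\lambda>0}\mathbf E_p\phi(\lambda q/p)$, and likewise for $H(\gamma|\gamma')$. It remains to note that $q/p$ is proportional to $\gamma'/\gamma$ and that $p\le\kappa\gamma$. □

**Theorem 3.4.** *Assume (2.1). Among tuples of positive definite states, $F$ has a unique minimizer $\overline P$, which is also the unique solution of (2.4). For every such tuple $P$,*
$$\frac1{2\kappa}\sum_{i=1}^N\|P_i-\overline P_i\|_1^2\ \le\ \Delta(P)\ \le\ \Lambda\sum_{i=1}^ND(\rho_i\|\sigma_i(P)). \tag{3.10}$$
*If $P^n$ is obtained from $P^0$ by $n$ greedy updates, then*
$$\Delta(P^n)\le\Big(1-\frac1{N\Lambda}\Big)^n\Delta(P^0)\le\Big(1-\frac1{N\kappa}\Big)^n\Delta(P^0). \tag{3.11}$$
*For independent random updates the same bound holds in expectation. For $P^0=(\rho_1,\dots,\rho_N)$, one has $\Delta(P^0)\le\log\kappa$.*

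*Proof.* A sweep does not increase $F$ and ends in the compact set defined by (3.1). Hence a minimizer $\overline P$ exists, and it solves (2.4) by Lemma 3.1 (iii).

Let $\widehat P$ be any solution of (2.4), and diagonalize $P$ from $\widehat P$. Lemma 3.3, Pinsker's inequality and (3.7) give
$$F(P)-F(\widehat P)\ge\frac1\kappa\sum_iH(p_i|q_i)\ge\frac1{2\kappa}\sum_i\|P_i-\widehat P_i\|_1^2.$$
This proves both uniqueness statements and the left inequality in (3.10).

Now diagonalize $\overline P$ from $P$. Combining (3.8), (3.5) and (3.2), and then using (3.3), we obtain
$$-\Delta(P)\ge\Lambda\sum_i\Big(\log\operatorname{tr}\big(\sigma_i(P)e^{Y_i/\Lambda}\big)+b_i(e^{Y_i/\Lambda})\Big)\ge-\Lambda\sum_iD(\rho_i\|\sigma_i(P)).$$
This is the right inequality in (3.10). It says that the average gain of the $N$ possible updates is at least $\Delta(P)/(N\Lambda)$, which yields (3.11) and its random version.

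Finally, (2.3) and Lemma 3.1 (iii) with $T=I$ show that
$$\inf F\ge\sum_ib_i(\rho_i), \tag{3.12}$$
whereas $F(\rho_1,\dots,\rho_N)\le\log\kappa+\sum_ib_i(\rho_i)$. □

In a cyclic sweep, the $i$-th marginal is disturbed by all the later updates. The next lemma bounds the total disturbance with no loss in $N$.

**Lemma 3.5.** *Assume (2.1). Suppose that, for positive probability vectors $p_j,q_j,m_j$ and unit vectors $x_{j,a},z_{j,a}$,*
$$Q_j=\sum_aq_j(a)[x_{j,a}],\qquad P_j=\sum_ap_j(a)[x_{j,a}]=\sum_am_j(a)[z_{j,a}].$$
*Set $S=\sum_jh(p_j,q_j)^2$ and*
$$\begin{aligned}\tau_i(a)&=Z(P_1,\dots,P_{i-1},[z_{i,a}],P_{i+1},\dots,P_N),\\ \widetilde\tau_i(a)&=Z(P_1,\dots,P_{i-1},[z_{i,a}],Q_{i+1},\dots,Q_N).\end{aligned}$$
*Then*
$$\sum_i\operatorname{Var}_{m_i}\tau_i\le\kappa Z(P),\qquad\sum_i\operatorname{Var}_{m_i}(\widetilde\tau_i-\tau_i)\le C\kappa^2S. \tag{3.13}$$

*Proof.* Under $\otimes_jm_j$, the function $\tau_i$ is the conditional expectation of $k$ given the $i$-th coordinate. By Bessel's inequality, the first sum is at most $\mathbf Ek^2\le\kappa Z(P)$.

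For the second sum, we place the two decompositions of $P_j$ on one probability space. Let $\Omega_j$ be the disjoint union of the index sets of $(z_{j,a})_a$ and $(x_{j,a})_a$. Give it the probability $\nu_j$ equal to $m_j/2$ on the first part and to $(p_j+q_j)/4$ on the second. Each point carries a unit vector $x$, and we say that a function $\phi$ *represents* the operator $\int\phi\,[x]\,\mathrm d\nu_j$. If $\phi_j$ represents $A_j$, then $Z(A_1,\dots,A_N)=\langle k,\otimes_j\phi_j\rangle$ in $L^2(\otimes_j\nu_j)$, where $\|k\|\le\kappa$.

Let $\varepsilon_j$ be $0$ on the first part and $(q_j-p_j)/(q_j+p_j)$ on the second. Then $1-\varepsilon_j$ represents $P_j$, and $1+3\varepsilon_j$ represents $Q_j$. Given $f_j$ with $\mathbf E_{m_j}f_j=0$, let $\widehat f_j$ be $2f_j$ on the first part and $0$ on the second. The functions $1,\varepsilon_j,\widehat f_j$ are orthogonal, and
$$\|\varepsilon_j\|^2\le\tfrac12h(p_j,q_j)^2,\qquad\|\widehat f_j\|^2=2\mathbf E_{m_j}f_j^2.$$
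We have $\sum_i\mathbf E_{m_i}[f_i(\widetilde\tau_i-\tau_i)]=\langle k,W\rangle$, where
$$W=\sum_i\widehat f_i\prod_{j<i}(1-\varepsilon_j)\Big(\prod_{j>i}(1+3\varepsilon_j)-\prod_{j>i}(1-\varepsilon_j)\Big).$$
Expand $W$ in the orthogonal family $\widehat f_i\prod_{j\in B}\varepsilon_j$, $i\notin B$. The coefficients vanish for $B=\emptyset$ and have modulus at most $4^{|B|}$ otherwise. Thus $\|W\|^2\le2(e^{8S}-1)\sum_i\mathbf E_{m_i}f_i^2$. By duality,
$$\sum_i\operatorname{Var}_{m_i}(\widetilde\tau_i-\tau_i)\le2\kappa^2(e^{8S}-1),$$
which settles the case $S\le1$.

Suppose $S>1$. Going from left to right, split $\{1,\dots,N\}$ into maximal intervals $\mathcal I$ such that
$$\sum_{j\in\mathcal I,\ j\ne\min\mathcal I}h(p_j,q_j)^2\le1.$$
There are at most $1+S$ of them. Fix one, and freeze the arguments of $Z$ at $P_j$ to its left and at $Q_j$ to its right. The resulting multilinear form still satisfies (2.1). The functions $\widetilde\tau_i$, $i\in\mathcal I$, do not involve $Q_{\min\mathcal I}$, so we may replace $q_{\min\mathcal I}$ by $p_{\min\mathcal I}$. The two bounds already proved, applied to this form, give $\sum_{i\in\mathcal I}\operatorname{Var}_{m_i}\widetilde\tau_i\le C\kappa^2$. Summing over the intervals yields $\sum_i\operatorname{Var}_{m_i}\widetilde\tau_i\le C\kappa^2S$. The first bound in (3.13) then completes the proof. □

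The analogue of the $L^\infty$ distance between potentials is Thompson's metric
$$d(A,B):=\inf\{\delta\ge0:\ e^{-\delta}B\le A\le e^\delta B\}.$$

**Theorem 3.6.** *Assume (2.1). There is an absolute constant $C$ such that, with*
$$M:=\min\big\{C\kappa^5,\ N^2\Lambda(1+\log\omega)\big\},\qquad\theta:=1-\frac1{M+1},$$
*the tuples $P^t$ obtained by $t$ cyclic sweeps from any positive definite states satisfy*
$$\Delta(P^{t+1})\le\theta\,\Delta(P^t),\qquad \max_i d(P_i^{t+1},\overline P_i)^2\le2\kappa^3\Delta(P^t). \tag{3.14}$$

*Proof.* Write $Q=P^t$, $P=P^{t+1}$ and $R^j=(P_1,\dots,P_j,Q_{j+1},\dots,Q_N)$. Put
$$Z_j=Z(R^j),\qquad D_j=F(R^{j-1})-F(R^j),\qquad \mathcal D=\sum_jD_j=\Delta(Q)-\Delta(P).$$
The first claim amounts to $\Delta(P)\le M\mathcal D$.

Diagonalize $\overline P$ from $P$, with bases $(u_{i,a})_a$, and denote the resulting decomposition by $P_i=\sum_am_i(a)[z_{i,a}]$. For $j\ge i$, consider the probability vector
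$$r_i^j(a):=\langle u_{i,a},\sigma_i(R^j)u_{i,a}\rangle=\frac{m_i(a)\,\langle z_{i,a},T_i(R^j)z_{i,a}\rangle}{Z_j}.$$
Here $r_i^N=\gamma_i$. Also $\mathbf E_{r_i^i}y_i=\operatorname{tr}(\rho_iY_i)$, because $\sigma_i(R^i)=\rho_i$. Hence (3.8), (3.4) and (3.2) give
$$\Delta(P)\le\Lambda\sum_iH(r_i^i|r_i^N). \tag{3.15}$$

Next diagonalize $R^{j-1}$ from $R^j$, keeping the bases $(u_{i,a})_a$ in the slots $i<j$. In slot $j$ this produces vectors $p_j,q_j$ as in (3.7). For $i<j$, the $i$-th marginals of the two measures $\gamma,\gamma'$ of this diagonalization are $r_i^j$ and $r_i^{j-1}$. Relative entropy decreases under taking marginals, so Lemma 3.3 yields
$$H(r_i^j|r_i^{j-1})\le D_j\quad(i<j),\qquad H(p_j|q_j)\le\kappa D_j. \tag{3.16}$$
We now estimate the sum in (3.15) in two ways.

*First estimate.* By (3.16), the triangle inequality and Cauchy–Schwarz, $h(r_i^i,r_i^N)^2\le(N-i)\mathcal D$. By (2.3), $r_i^i\le\omega^2r_i^N$. We use the elementary inequality
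$$u\log u-u+1\le(2+\log_+u)(\sqrt u-1)^2.$$
To check it, put $u=s^2$. For $s\ge1$ it follows from $2\log s\le s-1/s$. For $s\le1$, the right side minus the left side, divided by $s^2$, is nonincreasing and vanishes at $1$. We deduce
$$\sum_iH(r_i^i|r_i^N)\le(2+2\log\omega)\sum_i(N-i)\,\mathcal D\le N^2(1+\log\omega)\,\mathcal D.$$

*Second estimate.* In the notation of Lemma 3.5, $r_i^i=m_i\widetilde\tau_i/Z_i$ and $r_i^N=m_i\tau_i/Z_N$. Bounding relative entropy by the $\chi^2$ divergence and using (2.3),
$$\begin{aligned}H(r_i^i|r_i^N)&\le Z_N\operatorname{Var}_{m_i}\Big(\frac{\widetilde\tau_i}{Z_i}-\frac{\tau_i}{Z_N}\Big)\\&\le2\kappa\operatorname{Var}_{m_i}(\widetilde\tau_i-\tau_i)+\frac{2(Z_N-Z_i)^2}{Z_N}\operatorname{Var}_{m_i}\tau_i.\end{aligned}$$
Moreover $|Z_N-Z_i|\le\kappa\|\otimes_{j>i}p_j-\otimes_{j>i}q_j\|_1\le2\kappa\sqrt S$, and $S\le\kappa\mathcal D$ by (3.16). So (3.13) gives
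$$\sum_iH(r_i^i|r_i^N)\le C\kappa^3S\le C\kappa^4\mathcal D.$$
Inserting the two estimates in (3.15) proves $\Delta(P)\le M\mathcal D$.

For the second claim, diagonalize $R^{i-1}$ from $\overline P$. By (2.1), Pinsker's inequality and Lemma 3.3,
$$\|T_i(R^{i-1})-T_i(\overline P)\|\le\frac\kappa2\|p-q\|_1\le\delta:=\sqrt{\kappa^3\Delta(Q)/2}.$$
Both operators are at least $I$, so their Thompson distance is at most $\delta$. By Lemma 3.1 (i), the same holds for the two quotients of $\rho_i$. Normalizing the traces gives $d(P_i,\overline P_i)\le2\delta$. □

**Corollary 3.7.** *Let the $\mathcal H_i$ be separable, let $K$ be bounded, self-adjoint and satisfy (2.1), and let the $\rho_i$ be injective states. Then (2.4) has a unique solution in triangular operators $\overline g_i$ of Hilbert–Schmidt norm one. With $\overline P_i=\overline g_i^{\,*}\overline g_i$, the cyclic iterates started from any states satisfy*
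$$d(P_i^{t+2},\overline P_i)^2\le8(N+1)\kappa^3(\log\kappa)\,\theta^t,\qquad t\ge0. \tag{3.17}$$
*The scaled kernels $\Gamma(P^t)$ converge linearly to $\Gamma(\overline P)$ in trace norm.*

*Proof.* For $I\le T\le\kappa I$, the Gram–Schmidt process applied to the columns of $T^{1/2}$ gives $T^{1/2}=UL^*$, with $U$ unitary and $L$ triangular. So $T=LL^*$ with $L^{-1}$ bounded and triangular, and (2.5), (2.6) and (3.1) remain valid. If $\rho,\rho'$ are states which are diagonal and nonincreasing in the same basis, the two expressions in (2.5) give
$$\|\rho/T-\rho'/T'\|_1\le\|\rho-\rho'\|_1+\|T-T'\|.$$
The sweep map $\mathcal S$ is therefore jointly continuous, in trace norm, in the starting point and in such marginals.

Truncate each $\rho_i$ to its first $n$ eigenvalues and renormalize. After one sweep, the algorithm with these marginals is the finite-dimensional one for a compression of $K$, with the same $\kappa$ and $\omega$. At that point the gap is at most $\log\kappa+N\log\omega$. This follows from (3.1) and (3.12), since $b$ is order reversing by (2.8). Theorem 3.6 and the triangle inequality then bound the squared Thompson distance between the $(t+2)$-th iterates of any two starting points $P,Q$ by the right side of (3.17).

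Operator inequalities pass to the limit $n\to\infty$, so this bound holds for the original marginals. For states, $\|A-B\|_1\le e^{d(A,B)}-1$. Taking $Q=\mathcal S^sP$ thus shows that the iterates converge to a fixed point $\overline P$ of $\mathcal S$. Taking $Q=\overline P$ gives (3.17) and uniqueness of the fixed point. Fixed points correspond exactly to solutions of (2.4), by uniqueness of the Cholesky factorization of each leading block.

It remains to treat the factors. Drop the index $i$ and write $g=\rho^{1/2}L^{-1}$ and $\overline g=\rho^{1/2}\overline L^{-1}$, with $L,\overline L$ rescaled so that $P=g^*g$ and $\overline P$ are states. Then $\overline T=\overline L\,\overline L^*$ satisfies $\operatorname{tr}(\overline T\,\overline P)=1$, hence $\overline T\ge\omega^{-1}I$. Let $\delta=d(P,\overline P)$. Since
$$g_{aa}^2=\min\{\langle x,Px\rangle:\ x_1=\dots=x_{a-1}=0,\ x_a=1\},$$
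we have $g_{aa}\ge e^{-\delta/2}\overline g_{aa}$. Therefore
$$\omega^{-1}\|g-\overline g\|_2^2\le\|g\overline L-\rho^{1/2}\|_2^2=\operatorname{tr}(\overline TP)+1-2\sum_a\rho(a)\frac{g_{aa}}{\overline g_{aa}}\le2(e^\delta-1).$$
The factors thus converge linearly in Hilbert–Schmidt norm. As $K$ is bounded, the last assertion follows. □

**Remark 3.8.** The one-step factor $1-1/(N\kappa)$ cannot be replaced by $1-9/(N\kappa)$, for any $N\ge2$ and $\kappa\ge1$. Take diagonal data on $\{0,1\}^N$. Let $s=\sum_ia_i$, and let $k=\kappa$ if $s=1$ and $k=1$ otherwise. Let $p$ be the product of Bernoulli laws of mean $1/(N+1)$, and prescribe the marginals of $\gamma\propto kp$.

Since $p(s=1)\ge1/e$ and $\mathbf E_p(s-1)^2\le1$, we have $\operatorname{Var}_\gamma s\le\mathbf E_\gamma(s-1)^2\le e/\kappa$. Since $\mathbf E_\gamma s\in[2/3,1]$, we have $N\operatorname{Var}_\gamma a_1\ge1/3$. Start from the tilt of $\gamma$ by $e^{\eta s}$ and let $\eta\to0$. The gap is equivalent to $\frac{\eta^2}2\operatorname{Var}_\gamma s$, and the gain of any update is equivalent to $\frac{\eta^2}2\operatorname{Cov}_\gamma(a_1,s)^2/\operatorname{Var}_\gamma a_1$. The ratio of gain to gap tends to
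$$\frac{\operatorname{Var}_\gamma s}{N^2\operatorname{Var}_\gamma a_1}\le\frac{3e}{N\kappa}<\frac9{N\kappa}.$$

**Remark 3.9.** In finite dimension, a kernel with $k\ge0$ has triangular scalings to all marginals only if $k>0$, that is, only if (2.1) holds for a multiple of $K$ and some $\kappa$. Indeed, suppose $k(x_1,\dots,x_N)=0$. Take $\rho_i$ with top eigenvector $x_i$ and $\rho_i(1)>1-1/N$. The diagonal of any triangular scaling vanishes at $(1,\dots,1)$. By the union bound, a probability with marginals $\rho_i(\cdot)$ cannot vanish there.

**Remark 3.10.** For $N=2$ there is a shorter route. By Lemma 3.1 (i), the map $T\mapsto\rho/T$ is nonexpansive for the Hilbert metric, so the argument of [11, 15] applies with arbitrary marginals. The decomposition (2.5) behind this is close in spirit to the reduction to uniform marginals in [12].

**Remark 3.11.** The parameter $\omega$ is useful when the cost grows with $N$. If $K>0$, changing one $x_i$ multiplies $k$ by at most $\sup_U\|K^{1/2}UK^{-1/2}\|^2$, where $U$ ranges over the unitaries acting on a single factor. For the Gibbs operator of a translation-invariant finite-range spin chain at a fixed positive temperature, Araki [2] proved that these norms are bounded uniformly in the length $N$. Then $\Lambda=O(N)$ and $\log\kappa=O(N)$. Starting from $(\rho_i)_i$, the gap is at most $\epsilon\in(0,1)$ after $O(N^2\log(N/\epsilon))$ greedy updates.

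## 4 Two other noncommutative algorithms

Let $\Phi$ be a quantum channel, that is, a completely positive trace-preserving map on matrices. Suppose that it is positivity improving, meaning that $\Phi(P)>0$ for every state $P$. Then $Z(P_1,P_2)=\operatorname{tr}(\Phi(P_1)P_2)$ satisfies (2.1) up to a constant factor, so Section 3 applies.

Georgiou and Pavon [15] also fit the two marginals in turn, but they choose other solutions of $g_iT_ig_i^*=\rho_i$. Given $P>0$, let $\chi>0$ solve $\chi\Phi(P)\chi=\rho_2$, and set
$$R:=\Phi^*(\chi^2),\qquad\Psi(P):=R^{-1/2}\rho_1R^{-1/2}. \tag{4.1}$$
In our notation, $g_2=\chi$ and $g_1=\rho_1^{1/2}R^{-1/2}$. The map $\Psi$ is homogeneous of degree one, and we write $\widehat\Psi=\Psi/\operatorname{tr}\Psi$. It turns out to contain the logistic family as a limiting case.

**Theorem 4.1.** *For every $n\ge2$ there is a nonempty open set of triples $(\Phi,\rho_1,\rho_2)$, consisting of a positivity improving channel on $3\times3$ matrices and two positive definite states, for which:*

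*(i) $\widehat\Psi$ has an attracting cycle of minimal period $n$, whose basin contains $I/3$;*

*(ii) $\Psi$ has two positive definite fixed points which are not proportional.*

*Proof.* We begin with degenerate data. Let $0<\alpha_1<\alpha_2<\pi/2$ and $w>0$. Put $v_j=(\cos\alpha_j,\sin\alpha_j,0)$ and
$$A_1=[v_1]+w[e_3],\qquad A_2=[v_2],\qquad A_3=(w+3)I-A_1-A_2>0.$$
Consider the channel $\Phi(P)=(w+3)^{-1}\operatorname{diag}(\operatorname{tr}A_jP)_{j}$. For $\rho_2=\operatorname{diag}(r_1,r_2,r_3)$, (4.1) becomes
$$R=\sum_{j=1}^3\frac{r_jA_j}{\operatorname{tr}(A_jP)}. \tag{4.2}$$
With this formula, $\widehat\Psi$ is smooth in $(P,A,r,\rho_1)$ as long as the denominators are positive and $R>0$.

Take $\rho_1=[e_1]$, $r_1,r_2>0$ and $r_3=0$. Then $R$ is proportional to $t^2A_1+A_2>0$, where
$$t=t(P):=\Big(\frac{r_1\operatorname{tr}(A_2P)}{r_2\operatorname{tr}(A_1P)}\Big)^{1/2}.$$
For a $2\times2$ matrix $B>0$, the matrix $B^{-1/2}$ is proportional to $\operatorname{adj}B+\sqrt{\det B}\,I$. With $v_j^\perp=(-\sin\alpha_j,\cos\alpha_j,0)$, it follows that $\widehat\Psi(P)$ is the projection onto the line spanned by
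$$x=-t^2\sin\alpha_1\,v_1^\perp-\sin\alpha_2\,v_2^\perp+t\sin(\alpha_2-\alpha_1)\,e_1.$$
A direct computation gives
$$\frac{\langle v_2,x\rangle}{\langle v_1,x\rangle}=\frac{t(\cos\alpha_2-t\sin\alpha_1)}{\sin\alpha_2+t\cos\alpha_1}.$$
In the variable $y=t\sin\alpha_1/\cos\alpha_2$, one iteration is therefore
$$y\mapsto f_{\mu,\beta}(y)=\frac{\mu\,y\,|1-y|}{1+\beta y},\qquad\mu=\sqrt{r_1/r_2}\,\cot\alpha_2,\quad\beta=\cot\alpha_1\cot\alpha_2. \tag{4.3}$$
The matrix $\widehat\Psi(P)$ depends on $P$ only through $y$. So each periodic orbit of $f_{\mu,\beta}$ in $(0,\infty)$ lifts to an orbit of $\widehat\Psi$ with the same minimal period. The multipliers of the lift are zero, except for one which equals the multiplier of the scalar orbit.

For $\beta=0$ and $y\in[0,1]$, (4.3) is the logistic map. We recall why some $\mu_n\in(3,4)$ makes its critical point $1/2$ periodic with minimal period $n$. Let $c_j(\mu)$ be the $j$-th iterate of $1/2$, so that $c_j(4)=0$ for $j\ge2$. The largest root of $c_2=1/2$ is $\mu_2=1+\sqrt5$. If $\mu_j$ is the largest root of $c_j=1/2$ in $(3,4)$, then $c_{j+1}(\mu_j)=\mu_j/4>1/2$. Hence $c_{j+1}=1/2$ has a largest root $\mu_{j+1}\in(\mu_j,4)$. The maximality of the earlier roots makes the period minimal.

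Fix $\mu=\mu_n$. The cycle through $1/2$ has multiplier $0$. The map $f_{\mu,0}$ also has the fixed points $1\mp1/\mu$, with multipliers $2\mp\mu\ne1$. By the implicit function theorem, the attracting cycle and the two nondegenerate fixed points persist for small $\beta>0$. Choose $\alpha_1,\alpha_2$ close enough to $\pi/2$ for this, and then $r_1/r_2$ so that $\mu=\mu_n$. The value of $y$ at $P=I/3$ is
$$\frac{\mu\tan\alpha_2\,\sin\alpha_1}{\cos\alpha_2\,\sqrt{1+w}}.$$
It exceeds $1$ at $w=0$ and tends to $0$ as $w\to\infty$. Since (4.3) does not involve $w$, we can choose $w>0$ so that this value lies on the cycle.

Now replace $A_j$ by $(1-\eta)A_j+\eta(w+3)I/3$ and $\rho_i$ by $(1-\eta)\rho_i+\eta I/3$, with $\eta>0$ small. The channel becomes positivity improving and the marginals positive definite. By (4.2), this is a $C^1$-small perturbation of $\widehat\Psi$ near the finitely many matrices involved. The attracting cycle and the two nondegenerate fixed points persist, and $I/3$ stays in the basin of the cycle. These periodic points lie in the range of $\widehat\Psi$, so they are now positive definite.

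At such data, (4.1) is smooth in $(P,\Phi,\rho_1,\rho_2)$ with no restriction on the form of $\Phi$. The same conclusions therefore hold on an open set of data. Finally, $\operatorname{tr}(R\Psi(P))=\operatorname{tr}\rho_1=\operatorname{tr}\rho_2=\operatorname{tr}(RP)$, so every fixed point of $\widehat\Psi$ is a fixed point of $\Psi$. □

The algorithm of [10] puts the scaling inside the exponential. It alternately chooses self-adjoint $U_1$ and $U_2$ so that the corresponding marginal of $\exp(U_1\otimes I+I\otimes U_2-c)$ is $\rho_1$ or $\rho_2$. Its convergence in finite dimension is proved in [10], but there can be no analogue of Theorem 3.6.

**Proposition 4.2.** *On $\mathbb C^2\otimes\mathbb C^2$, let $c=-|00\rangle\langle11|-|11\rangle\langle00|$, so that $\|c\|=1$, and let $\rho_1=\rho_2=\operatorname{diag}(1-\lambda,\lambda)$. On diagonal potentials modulo constants, the derivative of one sweep at its fixed point is*
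$$1-\exp\Big(-\frac{1+o(1)}{2\sqrt\lambda}\Big)\qquad\text{as }\lambda\to0.$$

*Proof.* Diagonal potentials produce diagonal marginals and are preserved by the updates. Modulo constants, write $U_1=\operatorname{diag}(u,-u)$ and $U_2=\operatorname{diag}(v,-v)$. The algorithm is then alternate minimization of the convex function
$$\log\Big(\cosh\sqrt{1+(u+v)^2}+\cosh(u-v)\Big)-(1-2\lambda)(u+v).$$
Let $\psi(s)=\log(1+\cosh\sqrt{1+s^2})$. The minimizer is $u=v=s/2$, where $\psi'(s)=1-2\lambda$. This gives $s\sim1/(2\sqrt\lambda)$ as $\lambda\to0$. The Hessian there has diagonal entries $A+B$ and off-diagonal entries $A-B$, with
$$A=\psi''(s)\sim s^{-3},\qquad B=\big(1+\cosh\sqrt{1+s^2}\big)^{-1}\sim2e^{-s}.$$
As a map of $v$, one sweep therefore has derivative $\big(\frac{A-B}{A+B}\big)^2=1-(8+o(1))s^3e^{-s}$. □
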